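\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gb}{\bar G}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\erf}{erf}

\title{\textbf{Commute and Square: A Short Proof of\\ Variance Reduction by Eigen-Rotation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{tcolorbox}[colback=blue!5,colframe=blue!5]
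\begin{center}\textbf{Abstract}\end{center}
Gong, Zazo, Luo, Wang, Hensman and Ma proved that, when Gaussian mini-batch noise dominates the gradient, the eigen-rotation locally minimizes the variance of the alignment score of rotated sign descent. Their proof computes a Hessian on the orthogonal group in Givens coordinates. We give a half-page proof that needs no coordinates on the group and no derivatives with respect to the rotation. The gradient Gram matrix and the noise covariance commute in every basis, and \textbf{squaring one entry of this relation gives the required inequality}. We also give a short proof of their companion theorem on the expected alignment, with a global minimum in place of a local one. For the variance, we show that the minimum need not be global.
\end{tcolorbox}

\section{Introduction}

Several matrix optimizers, including SOAP \cite{soap} and SPlus \cite{splus}, apply an entrywise rule in an eigenbasis of gradient statistics. In their paper on Adaptively Rotated Optimization (ARO), Gong et al.\ \cite{aro} explain this choice by its stability under noise. For the sign rule at low signal-to-noise ratio (SNR), they show that the eigenbasis locally minimizes the variance of the inner product between the update and the true gradient. This is their main theorem \cite[Theorem C.2]{aro}.

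The only proof we know is the original one \cite[Appendix D.2]{aro}. It writes the variance in terms of arcsines of correlations and differentiates twice along each Givens rotation. It then establishes a sign-flip symmetry to remove the mixed derivatives, and concludes by a Taylor expansion in a chart made of products of Givens rotations. The whole Hessian is computed, although only its sign is needed.

\begin{tcolorbox}[colback=white,colframe=black]
\centering\emph{Is there a direct reason why leaving the eigenbasis increases the variance?}
\end{tcolorbox}

\subsection{Key insights: signal and noise commute}

Let $A$ be the gradient Gram matrix and $B$ the noise covariance, both written in the rotated basis. The variance is a constant plus a positively weighted sum of the products $A_{ij}B_{ij}$, $i\ne j$. So we want $A_{ij}$ and $B_{ij}$ to have the same sign.

Since $A$ and $B$ share their eigenvectors, $AB=BA$. Entry $(i,j)$ of this identity says that
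\[
(A_{ii}-A_{jj})B_{ij}\qquad\text{and}\qquad (B_{ii}-B_{jj})A_{ij}
\]
differ only by products of off-diagonal entries. Near the eigenbasis, the two diagonal gaps have the same sign. Hence so do $A_{ij}$ and $B_{ij}$, unless both are negligible. Squaring the identity makes this precise without a case distinction.

\subsection{Contributions}

\begin{itemize}
\item \textbf{A short proof of the main theorem} (Theorem~\ref{thm:var}). The complete proof is Section~\ref{sec:proof}. One algebraic identity replaces the Givens calculus, the symmetry argument and the Taylor expansion, that is, Steps A--F of \cite[Appendix D.2]{aro}. No result of \cite{aro} is assumed.
\item \textbf{Two complements}, proved in the appendix and not used in the main proof. The eigen-rotation minimizes the expected alignment globally (Theorem~\ref{thm:mean}). In the variance theorem, neither locality nor the low-SNR truncation can be removed (Proposition~\ref{prop:sharp}).
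\end{itemize}

\section{Warmup: The Alignment Score Under Noise}

\paragraph{Notations.}
Let $\Gb\in\R^{m\times n}$ be the true gradient and $\Gb+\epsilon$ the mini-batch gradient. For an orthogonal $m\times m$ matrix $R$, the \emph{alignment score} of rotated sign descent is
\[
S_A(R)=\bigl\langle \Gb,\;R\sign\bigl(R^\top(\Gb+\epsilon)\bigr)\bigr\rangle ,
\]
where $\langle X,Y\rangle=\Tr(X^\top Y)$ and $\sign$ acts entrywise. Normalizing the score by the Frobenius norms of its two arguments divides it by the constant $\sqrt{mn}\,\|\Gb\|_F$, so it changes no minimizer.

\begin{assumption}[Noise geometry]\label{ass:noise}
The columns of $\epsilon$ are independent with law $\mathcal N(0,\Sigma)$. For some orthogonal matrix $U$, called the eigen-rotation,
\[
\Gb\Gb^\top=U\Diag(\lambda)U^\top,\qquad \Sigma=U\Diag(D)U^\top,
\]
where $\lambda_1>\dots>\lambda_m>0$ and $D_1>\dots>D_m>0$.
\end{assumption}

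\paragraph{Low SNR regime.}
Assumption C.2 of \cite{aro} regards the ratio of each rotated gradient entry to its noise standard deviation as small, and discards all terms beyond first order in these ratios. To state this exactly, multiply all the ratios by a parameter $t$:
\[
S_t(R)=\bigl\langle R^\top\Gb,\;\sign\bigl(R^\top(t\Gb+\epsilon)\bigr)\bigr\rangle .
\]
For $t>0$ this is the alignment score under the noise $\epsilon/t$. Its moments are smooth in $t$, being integrals of bounded functions against a translated Gaussian density. Replacing $\epsilon$ by $-\epsilon$ shows that $S_{-t}$ has the law of $-S_t$. The variance is therefore even in $t$ and the mean is odd:
\begin{equation}\label{eq:trunc}
\Var S_t(R)=V(R)+O(t^2),\qquad \E S_t(R)=t\,M(R)+O(t^3).
\end{equation}
Thus the \emph{low-SNR variance} is
\[
V(R)=\Var\bigl\langle R^\top\Gb,\;\sign(R^\top\epsilon)\bigr\rangle ,
\]
and the \emph{low-SNR expected alignment} is $M(R)$. These are exactly the functions minimized in Appendices D.2 and D.3 of \cite{aro}.

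\begin{definition}[Ratio co-monotonicity \cite{aro}]
The spectra in Assumption~\ref{ass:noise} satisfy \emph{RCM} if $\lambda_1/D_1>\dots>\lambda_m/D_m$.
\end{definition}

\section{Eigen-Rotation as a Variance and Alignment Minimizer}

Minimizers are taken over all orthogonal matrices. The statements on $SO(m)$ follow by restriction, after choosing $\det U=1$.

\begin{theorem}[Optimal variance reduction; {\cite[Theorem C.2]{aro}}]\label{thm:var}
Under Assumption~\ref{ass:noise}, the eigen-rotation $U$ is a strict local minimizer of $V$.
\end{theorem}

\begin{remark}[Relation to the original statement]
The statement in \cite{aro} also assumes RCM and does not assert strictness, so it follows from Theorem~\ref{thm:var}. Both small improvements can also be read off from the Hessian computed there. What is new here is the proof.
\end{remark}

The price of low variance is low expected alignment. Gong et al.\ prove the next statement for a local minimum \cite[Theorem C.3]{aro}.

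\begin{theorem}[Global alignment minimization]\label{thm:mean}
Under Assumption~\ref{ass:noise} and RCM, $M(R)\ge M(U)$ for every orthogonal $R$.
\end{theorem}

In contrast, both restrictions in the variance theorem are necessary.

\begin{proposition}[Limitations]\label{prop:sharp}
Each of the following occurs for some $\Gb$ and $\Sigma$ satisfying Assumption~\ref{ass:noise} and RCM.
\begin{enumerate}
\item[(a)] $U$ is not a global minimizer of $V$.
\item[(b)] For every sufficiently small $t>0$, $U$ is not a critical point of the untruncated variance $R\mapsto\Var S_t(R)$.
\end{enumerate}
\end{proposition}

\section{Proof of Theorem~\ref{thm:var}}\label{sec:proof}

We need to know that taking signs changes a Gaussian correlation by a bounded positive factor. This follows from Sheppard's formula \cite{sheppard}, and we include its standard random-hyperplane proof \cite{gw}.

\begin{lemma}[Correlation of signs]\label{lem:sign}
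Let $X,Y$ be centered and jointly Gaussian, with positive variances and correlation $\rho$. Then
\[
\E[\sign X\,\sign Y]=\tfrac2\pi\arcsin\rho=\kappa\rho\qquad\text{for some }\kappa\in[\tfrac2\pi,1].
\]
\end{lemma}

\begin{proof}
After rescaling, $(X,Y)$ has the law of $(x^\top g,\,y^\top g)$, where $g$ is a standard Gaussian vector in the plane and $x,y$ are unit vectors at angle $\arccos\rho$. The signs differ when the uniformly random line $g^\perp$ separates $x$ from $y$, which has probability $\frac1\pi\arccos\rho$. So the expectation is $1-\frac2\pi\arccos\rho=\frac2\pi\arcsin\rho$. Finally, $|\rho|\le\arcsin|\rho|\le\frac\pi2|\rho|$.
\end{proof}

The proof has two steps. We first write the variance as a weighted sum of products of matrix entries, and then bound each product from below by commutation.

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Put
\[
A=R^\top\Gb\Gb^\top R,\qquad B=R^\top\Sigma R,\qquad
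\delta^2=\sum_{i\ne j}\bigl(A_{ij}^2+B_{ij}^2\bigr).
\]
By Assumption~\ref{ass:noise}, the symmetric matrices $A$ and $B$ commute for every $R$, and both are diagonal at $R=U$.

\medskip\noindent\textbf{Step 1: Expand the variance.}
Let $a_1,\dots,a_n$ be the columns of $R^\top\Gb$, so that $\sum_\ell a_\ell a_\ell^\top=A$. The columns of $\sign(R^\top\epsilon)$ are independent copies of the centered vector $s=\sign z$, where $z\sim\mathcal N(0,B)$. Hence
\begin{equation}\label{eq:var}
V(R)=\sum_\ell\E\bigl[(a_\ell^\top s)^2\bigr]=\E[s^\top As]=\Tr A+2\sum_{i<j}A_{ij}\,\E[s_is_j].
\end{equation}
Here $\Tr A=\sum_i\lambda_i=V(U)$. Since the diagonal entries of $B$ lie in $[D_m,D_1]$, Lemma~\ref{lem:sign} gives $\E[s_is_j]=w_{ij}B_{ij}$ with $\frac{2}{\pi D_1}\le w_{ij}\le\frac1{D_m}$.

\medskip\noindent\textbf{Step 2: Commute and square.}
For $i<j$, let $\alpha_{ij}=A_{ii}-A_{jj}$ and $\beta_{ij}=B_{ii}-B_{jj}$. At $R=U$ these equal $\lambda_i-\lambda_j>0$ and $D_i-D_j>0$, so on a neighborhood of $U$ they lie between two positive constants. Entry $(i,j)$ of $AB=BA$ reads
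\[
\boxed{\;\alpha_{ij}B_{ij}-\beta_{ij}A_{ij}=\sum_{k\ne i,j}\bigl(B_{ik}A_{kj}-A_{ik}B_{kj}\bigr).\;}
\]
Only off-diagonal entries occur on the right, so its absolute value is at most $\delta^2$ by Cauchy--Schwarz. Squaring gives
\[
2\alpha_{ij}\beta_{ij}\,A_{ij}B_{ij}\;\ge\;\beta_{ij}^2A_{ij}^2+\alpha_{ij}^2B_{ij}^2-\delta^4 .
\]
Substituting into \eqref{eq:var}, we obtain on this neighborhood
\[
V(R)-V(U)\;\ge\;\sum_{i<j}\frac{w_{ij}}{\alpha_{ij}\beta_{ij}}
\bigl(\beta_{ij}^2A_{ij}^2+\alpha_{ij}^2B_{ij}^2-\delta^4\bigr)\;\ge\;c\,\delta^2-C\delta^4,
\]
with constants $c,C>0$ independent of $R$. Since $\delta\to0$ as $R\to U$, we have $V(R)\ge V(U)+\frac c2\delta^2$ for all $R$ near $U$.

The minimum is strict: if $\delta=0$, the columns of $R$ are unit eigenvectors of $\Sigma$, and there are only finitely many such $R$.
\end{proof}

\section{Related Works}

\paragraph{Optimization in rotated bases.}
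The model, Theorem~\ref{thm:var} and the local form of Theorem~\ref{thm:mean} are due to Gong et al.\ \cite{aro}. So are the formulas for $V$ and $M$: our Step 1 and equation~\eqref{eq:mean} are condensed derivations of them. Our arguments differ in how these functions are minimized. Sun, Li and Lin \cite{sun} study the separate question of convergence for rotation-based optimizers.

\paragraph{Sign descent under Gaussian noise.}
Lemma~\ref{lem:sign} is classical \cite{sheppard}. It is proved in \cite{aro} through quadrant probabilities, and the argument above is the one used by Goemans and Williamson \cite{gw}. Xiao et al.\ \cite{xiao} use the same arcsine covariance to describe how signSGD reshapes gradient noise. The linear response of the sign at low SNR, which gives \eqref{eq:mean}, also underlies the scaling analysis of Wang et al.\ \cite{wang}.

\paragraph{Nearly diagonal commuting matrices.}
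The quantity $\delta^2$ is the usual off-diagonal measure in simultaneous diagonalization. Using commutation to control off-diagonal entries is a familiar idea in the analysis of Jacobi methods for normal matrices and commuting pairs; see Ruhe \cite{ruhe} and Bunse-Gerstner, Byers and Mehrmann \cite{bbm} for those methods. We claim only its application to the alignment variance.

\section{Conclusion and Future Directions}

The variance theorem of \cite{aro} follows from two facts: taking signs preserves Gaussian correlations up to a bounded positive factor, and the signal and noise matrices commute. Gaussianity enters Section~\ref{sec:proof} only through the first fact and the symmetry of the noise. It would be useful to identify other noise laws with these properties, and to determine for which spectra the minimum of $V$ is global.

\appendix
\section{Proofs of the Complements}

We keep the notation $A$, $B$ of Section~\ref{sec:proof}.

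\subsection{Proof of Theorem~\ref{thm:mean}}

\begin{proof}
For $z\sim\mathcal N(0,b)$ we have $\E\sign(ta+z)=\erf(ta/\sqrt{2b})=ta\sqrt{2/(\pi b)}+O(t^3)$. Multiplying by $a$ and summing over the entries $a$ of $R^\top\Gb$ gives
\begin{equation}\label{eq:mean}
M(R)=\sqrt{\tfrac2\pi}\,\sum_j\frac{A_{jj}}{\sqrt{B_{jj}}}.
\end{equation}
The matrix $p_{ij}=\bigl((U^\top R)_{ij}\bigr)^2$ is doubly stochastic. Fix $j$, write $[x]=\sum_ip_{ij}x_i$ for the corresponding average, and put $r_i=\lambda_i/D_i$. Then $A_{jj}=[rD]$, $B_{jj}=[D]$, and
\[
[r\sqrt D\,]^2\,[D]\;\le\;[rD]\,[r]\,[D]\;\le\;[rD]^2 .
\]
The first inequality is Cauchy--Schwarz. The second is Chebyshev's sum inequality: by RCM,
\[
[rD]-[r][D]=\sum_{i<k}p_{ij}p_{kj}(r_i-r_k)(D_i-D_k)\ge0 .
\]
Hence $A_{jj}/\sqrt{B_{jj}}\ge\sum_ip_{ij}\lambda_i/\sqrt{D_i}$. Summing over $j$ gives $M(R)\ge M(U)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

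\begin{proof}[Proof of (a)]
Take $m=n=3$. For small $\sigma>0$, let $L$ be the $3\times2$ matrix with rows $(1,0)$, $(0,1)$ and $\sigma(\frac{\sqrt3}2,\frac12)$. Let $\Pi=L(L^\top L)^{-1}L^\top$ be the orthogonal projection onto its range. Since $L^\top L=I+O(\sigma^2)$, the correlations $\rho_{ij}=\Pi_{ij}/\sqrt{\Pi_{ii}\Pi_{jj}}$ satisfy
\[
(\rho_{12},\rho_{13},\rho_{23})=\bigl(0,\tfrac{\sqrt3}2,\tfrac12\bigr)+O(\sigma^2).
\]
For $u=L(-4,7)^\top=\bigl(-4,\,7,\,\frac\sigma2(7-4\sqrt3)\bigr)^\top$ we get
\[
F:=\sum_{i<j}u_iu_j\arcsin\rho_{ij}
=\frac\sigma2\,(7-4\sqrt3)\Bigl(-\frac{4\pi}3+\frac{7\pi}6\Bigr)+O(\sigma^2).
\]
As $7>4\sqrt3$, we can fix $\sigma>0$ with $F<0$.

Choose $U\in SO(3)$ whose first column is $u/\|u\|$ and whose first two columns span the range of $L$. For $0<\eta<\frac12$, set
\[
\lambda=(1,\eta,\eta^3),\quad D=(1+\eta,1,\eta),\quad
\Gb=U\Diag(\sqrt\lambda),\quad \Sigma=U\Diag(D)U^\top .
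\]
Assumption~\ref{ass:noise} and RCM hold. At $R=I$ we have $A\to uu^\top/\|u\|^2$ and $B\to\Pi$ as $\eta\to0$. By \eqref{eq:var} and Lemma~\ref{lem:sign},
\[
V(I)-V(U)\longrightarrow\frac{4F}{\pi\|u\|^2}<0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of (b)]
Take
\[
\Gb=\begin{pmatrix}4&2\\1&-2\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}2&0\\0&1\end{pmatrix},\qquad
R^\top=\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix}.
\]
Then $U=I$, $\lambda=(20,5)$, and RCM holds. Let $\rho=B_{12}/\sqrt{B_{11}B_{22}}$. For a column $(x,y)^\top$ of $R^\top\Gb$, put $\mu=tx/\sqrt{B_{11}}$ and $\nu=ty/\sqrt{B_{22}}$. This column contributes
\[
x^2\Bigl(1-\erf^2\tfrac{\mu}{\sqrt2}\Bigr)+y^2\Bigl(1-\erf^2\tfrac{\nu}{\sqrt2}\Bigr)
+\frac4\pi\,xy\,\rho\,e^{-(\mu^2+\nu^2)/2}+O(\rho^2)
\]
to $\Var S_t(R)$. To see the cross term, let $\varphi$ be the standard normal density. The standardized bivariate normal density has $\rho$-derivative $\xi\zeta\varphi(\xi)\varphi(\zeta)$ at $\rho=0$, and $\int\xi\sign(\mu+\xi)\varphi(\xi)\,d\xi=2\varphi(\mu)$.

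The variance is smooth in $(t,\theta)$, and its coefficient of $t^2$ is
\[
-\frac2\pi\sum_{\text{columns}}\Bigl(\frac{x^4}{B_{11}}+\frac{y^4}{B_{22}}
+\rho\,\frac{x^3y}{B_{11}}+\rho\,\frac{xy^3}{B_{22}}\Bigr)+O(\theta^2).
\]
At $\theta=0$ we have $\rho=0$, $\sum x^3y=48$ and $\sum xy^3=-12$. The $\theta$-derivatives there are $x'=y$, $y'=-x$, $B_{11}'=B_{22}'=0$ and $\rho'=-1/\sqrt2$. The constant term $V$ is stationary by Theorem~\ref{thm:var}, and the variance is even in $t$. Therefore
\[
\frac{\partial}{\partial\theta}\Var S_t(R)\Big|_{\theta=0}
=-\frac2\pi\bigl(144-6\sqrt2\bigr)t^2+O(t^4),
\]
which is nonzero for all sufficiently small $t>0$.
\end{proof}

\end{document}
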